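\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\jc}{\langle c\rangle}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sample complexity of PRSA]{Sample complexity of phase-rectified signal averaging (PRSA) under phase resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase-rectified signal averaging (PRSA) averages the segments of a time series around the times at which its increment exceeds a threshold $c$. It was designed to extract a repeating pattern whose phase is frequently reset and which is hidden in noise. Whether its output determines such a pattern, and from how much data, has remained open. We answer both questions for generic patterns with finitely many harmonics in strong Gaussian noise of level $\sigma$. First, a single PRSA curve determines the pattern, including the relative phases of its harmonics, even when the frequency and the reset rate are unknown. Second, for a periodic pattern with at least three harmonics, the local minimax squared error of recovery from the PRSA output of $n$ samples has exact order $\min\{1,\sigma^8/((1+c^2)n)\}$, uniformly in $|c|=O(\sigma)$. For recovery from the entire record, the order is $\min\{1,\sigma^6/n\}$. Thus PRSA is rate-optimal among all procedures when $|c|$ is comparable to $\sigma$, whereas the customary threshold $c=0$ requires a record longer by a factor of order $\sigma^2$, however the output is processed.
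\end{abstract}

\maketitle

\section{Introduction}

Physiological rhythms seldom keep their phase for long. A pattern repeats for a few cycles until a perturbation restarts it, so that a long record is a succession of coherent patches with unrelated phases, covered by noise. The power spectrum of such a record retains the size of each harmonic. It discards their relative phases, and with them the shape of the pattern.

Bauer et al.\ \cite{Bauer} introduced phase-rectified signal averaging (PRSA) for records of this kind. One marks the \emph{hinge points}, at which the increment of the series exceeds a threshold $c$, and averages the segments centered there. The usual choice is $c=0$. An index read from the resulting curve predicts mortality after myocardial infarction \cite{Lancet}, and the method is now common in the study of heart rate. Its rationale is that the hinge points resynchronize the patches, so that the average reveals the hidden pattern.

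To our knowledge, this rationale has not been justified. Earlier studies examine PRSA indices by simulation or for Gaussian inputs \cite{Sassi,Rivolta}. The closest work is that of Akahori, Najnudel, Wu and Yen \cite{ANWY}. They compute the limit of the output for two noiseless sinusoids, and they prove a law of large numbers and a central limit theorem for Gaussian noise without signal. In the first case the amplitudes are distorted, and in the second the output may oscillate although no pattern is present. They ask what information the output really carries, and they list the case of a signal observed in noise as their first open problem.

In this paper, we study the situation for which the algorithm was designed:
\[
x_t=F(\theta_t)+\sigma e_t .
\]
Here $F$ is an unknown trigonometric polynomial on a torus, the hidden phase $\theta_t$ is a random walk with resets, $e_t$ is Gaussian noise, and $\sigma$ is large.

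First, we show that the limiting PRSA curve, on one finite window and at one threshold, determines a generic $F$ up to translation, with a Lipschitz inverse. See Theorem \ref{thm:inverse}. The curve does not resemble $F$: to leading order it depends only on the power spectrum. The shape is stored in a small mismatch between the two halves of the curve, and it can be decoded from there.

Second, we determine the statistical cost of this decoding. For a periodic pattern with at least three harmonics, Theorem \ref{thm:main} shows that the local minimax squared errors from the PRSA output and from the whole record are
\begin{equation}\label{eq:intro}
\mathcal{R}_{\mathrm{PRSA}}\asymp\min\Big\{1,\frac{\sigma^8}{(1+c^2)\,n}\Big\},
\qquad
\mathcal{R}_{\mathrm{all}}\asymp\min\Big\{1,\frac{\sigma^6}{n}\Big\},
\end{equation}
uniformly in the sample size $n$ and in $|c|=O(\sigma)$. The same holds for quasi-periodic patterns once $|c|$ exceeds a constant. With $|c|\asymp\sigma$, replacing the record by its short PRSA curve costs only a constant factor. With $c=0$, recovery remains possible but needs $\sigma^8$ samples instead of $\sigma^6$. This role of the threshold cannot be seen in pure Gaussian noise, where $c$ only rescales the limiting curve \cite{ANWY}.

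There are two main difficulties. The curve supplies only one complex combination of third- or fourth-order invariants per harmonic, with prescribed weights, and we must show that this polynomial system has no spurious solutions. We do so by proving that its critical set has codimension at least two, which lets uniqueness propagate from a single example. For the lower bound, we must control the law of a discontinuous statistic in total variation. We use a Gaussian integration by parts localized at isolated hinge points.

Section \ref{sec:model} presents the algorithm, related work and the model. Section \ref{sec:limit} inverts the limiting curve. Section \ref{sec:finite} treats finite records and proves \eqref{eq:intro}. Section \ref{sec:end} discusses what remains open.

\section{PRSA algorithm and phase-resetting model}\label{sec:model}

\subsection{PRSA algorithm}
Fix a window length $L\ge1$ and a threshold $c\in\R$. We observe $x_t$ for $1-L\le t\le n+L$ and put $w_t=x_t-x_{t-1}$. The PRSA output is the vector
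\[
z_{n,L}(\ell)=\frac1N\sum_{t=1}^n x_{t+\ell}\one_{w_t>c},\quad |\ell|\le L,
\qquad\text{where } N=\sum_{t=1}^n\one_{w_t>c}.
\]
We set $z_{n,L}=0$ if $N=0$. For a stationary input, the corresponding limiting curve is $\zeta_\ell=\E[x_\ell\mid w_0>c]$.

\subsection{Relationship with other methods}
For a Gaussian input, a threshold-triggered average is determined by the covariance. This goes back to Bussgang \cite{Bussgang} and underlies the random decrement technique \cite{Asmussen}. Our results concern the departure from this Gaussian behavior. For a single oscillator, $F$ is a wave-shape function in the sense of Wu \cite{Wu}.

Estimating a signal from noisy, randomly shifted copies is known as multi-reference alignment. Its $\sigma^6$ sample complexity was established in \cite{BNR,Perry}, and related results for a single long record appear in \cite{BKB,ABBE}. The exponent $6$ in \eqref{eq:intro} is therefore expected, and Proposition \ref{prop:KL} adapts the moment-matching argument of \cite{BNR}. What is new here is the rate attained from the PRSA output, with matching bounds for each threshold.

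Bendory, Edidin and Kreymer \cite{BEK} show that a generic signal is determined by a few \emph{generic} linear measurements of a higher-order spectrum. Their theorem does not cover the specific measurements made by PRSA. The triangular systems in Section \ref{sec:algebra} are a variant of frequency marching \cite{BBMZS}, although the PRSA equations themselves are not triangular.

\subsection{Mathematical model}
Let $\T=\R/2\pi\mathbb{Z}$ and $K\ge1$. We consider
\[
x_t=y_t+\sigma e_t,\qquad y_t=F_a(\theta_t),\qquad
F_a(\theta)=\sum_{m\in\Lambda}a_me^{im\cdot\theta},\quad a_{-m}=\overline{a_m}.
\]

\emph{The pattern.} Here $\Lambda=\Lambda_+\cup(-\Lambda_+)$, where $\Lambda_+\subset\mathbb{Z}_{\ge0}^K\setminus\{0\}$ is finite and contains the set $\Lambda_0$ of unit vectors. We assume that $\Lambda_1=\Lambda_+\setminus\Lambda_0$ has at least two elements, each of which is a sum of two elements of $\Lambda_+$. This allows several non-sinusoidal oscillators, with or without cross-frequency terms. The \emph{periodic case} is $K=1$ and $\Lambda_+=\{1,\dots,M\}$ with $M\ge3$.

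A pattern with nonzero coefficients has exactly one translate in
\[
\cX=\{a\in(\mathbb{C}\setminus\{0\})^{\Lambda_+}:\ a_m>0\text{ for }m\in\Lambda_0\}.
\]
We give $\cX$ the Euclidean distance. A subset of $\cX$ is \emph{generic} if it is open and its complement is semialgebraic of smaller dimension, hence of measure zero.

\emph{The noise.} The process $e$ is centered, stationary, Gaussian and independent of $\theta$. Its spectral density is strictly positive, and its covariance vanishes at lags larger than $q$. We normalize $\operatorname{Var}(e_0-e_{-1})=1$. Our estimator uses $\sigma$ and $q$, but not the covariance.

\emph{The phase.} The variable $\theta_0$ is uniform on $\T^K$. The increments $\eta_t=\theta_t-\theta_{t-1}$, $t\in\mathbb{Z}$, are independent of $\theta_0$ and i.i.d.\ with law $\nu$. Each $\theta_t$ is then uniform and independent of all the increments, and translates of $F_a$ are indistinguishable. Put
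\[
\rho_m=\int e^{im\cdot\eta}\,d\nu(\eta),\qquad
\|\nu-\nu'\|_*=\sup_{\|f\|_{C^2}\le1}\Big|\int f\,d(\nu-\nu')\Big|.
\]
The law $\nu$ is an unknown member of a weakly compact class $\cN$ with the following properties. Primes refer to a second law $\nu'\in\cN$.
\begin{itemize}
\item[(A1)] Each $\nu\in\cN$ dominates $p_0$ times the uniform law, for a fixed $p_0\in(0,1)$.
\item[(A2)] The numbers $\rho_m$, $m\in\Lambda$, are distinct and nonzero. If the sets $\{\rho_m\}_{m\in\Lambda}$ and $\{\rho'_m\}_{m\in\Lambda}$ coincide, then $\rho_m=\rho'_m$ for all $m\in\Lambda$.
\item[(A3)] $\|\nu-\nu'\|_*\le C\max_{m\in\Lambda}|\rho_m-\rho'_m|$.
\end{itemize}
Condition (A1) provides the resets, (A2) excludes aliasing, and (A3) makes the class parametric. For $j=(j_1,\dots,j_s)\in\Lambda^s$ with sum $m\in\Lambda$, define
\[
\omega_j=\frac1{1-\rho_m}\int\prod_{r=1}^s(1-e^{ij_r\cdot\eta})\,d\nu(\eta).
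\]
Note that $|1-\rho_m|\ge p_0$. Recovery requires the true law to be nondegenerate.
\begin{itemize}
\item[(B1)] Each $m\in\Lambda_1$ equals $j+k$ for some $j,k\in\Lambda_+$ with $\re\omega_{j,k}\ne0$.
\item[(B2)] We are in the periodic case, and $\im\omega_{1,3,-2}$, $\im(2\rho_1-\rho_2)$ and $\im\omega_{1,1,m-2}$ for $3\le m\le M$ are all nonzero.
\end{itemize}

The basic example is the \emph{reset law}: at each step the phase is redrawn uniformly with probability $p$, and otherwise it advances by $\xi$.

\begin{lem}\label{lem:example}
Every reset law with $0<p<1$ satisfies (B1). In the periodic case, the reset laws with $(p,\xi)$ in any compact subset of $(0,1)\times(0,\pi/M)$ satisfy (A1)--(A3), and they satisfy (B2) unless $\xi=\pi/5$.
\end{lem}

\begin{proof}
We have $\rho_m=(1-p)e^{im\cdot\xi}$ for $m\ne0$. Expanding the product gives
\[
|1-\rho_m|^2\re\omega_{j,k}=p\big[2-p-(1-p)(\cos(j\cdot\xi)+\cos(k\cdot\xi))\big]\ge p^2 .
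\]
In the periodic case, the $\rho_m$ are ordered by their arguments, and $(p,\xi)$ is a Lipschitz function of $\rho_1$. This gives (A2) and (A3). If no two of $j_1,j_2,j_3$ sum to zero, a second expansion gives
\[
|1-\rho_m|^2\im\omega_{j_1,j_2,j_3}=2p(1-p)\cos\frac{m\xi}2\sum_{r=1}^3\sin\big((\tfrac m2-j_r)\xi\big).
\]
For $(1,1,m-2)$, the sum is $2\sin((\frac m2-1)\xi)-\sin((\frac m2-2)\xi)>0$. For $(1,3,-2)$, it is $\sin3\xi-\sin2\xi$, which vanishes in $(0,\pi/3)$ only at $\pi/5$. Finally, $2\sin\xi-\sin2\xi>0$.
\end{proof}

For general $K$, conditions (A1)--(A3) hold for the reset laws near any $(p,\xi)$ for which the $e^{im\cdot\xi}$, $m\in\Lambda$, are distinct. Conditions (B1) and (B2) are open, so they persist under a small phase jitter.

\emph{Conventions.} We fix $U>0$ and always assume $\sigma\ge1$ and $|c|\le U\sigma$. We write $u=c/\sigma$ and $\jc=\sqrt{1+c^2}$. The standard Gaussian density and tail function are $\varphi$ and $Q$. Constants $C$, $c_0$ and $\sigma_0$ may depend on the model, on $L$ and $U$, and on the compact parameter sets under discussion. They do not depend on $n$ or $\sigma$, nor on $c$ unless $c$ is declared fixed.

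\section{PRSA limit of a phase-resetting signal}\label{sec:limit}

Assume $L\ge q+2\#\Lambda+1$, and define the seminorm
\[
\|v\|=\max\big\{|v_0-v_{-1}|,\ |v_\ell|,\ |v_{-1-\ell}|\ :\ q<\ell\le q+2\#\Lambda\big\}.
\]
The quantities that it takes from $\zeta=\zeta(a,\nu)$ do not depend on the noise covariance. In the next theorem, $\cK$ contains the true pattern and $\cA$ is the set of candidates.

\begin{thm}\label{thm:inverse}
Let $\nu\in\cN$ satisfy (B1), and let $\cK\subset\cA\subset\cX$ be compact. In each of the three situations below, there are $C$ and $\sigma_0$ such that
\begin{equation}\label{eq:inverse}
|a-a'|\le C\,\frac{\sigma^3}{\jc}\,\|\zeta(a,\nu)-\zeta(a',\nu')\|
\end{equation}
for all $a\in\cK$, $a'\in\cA$, $\nu'\in\cN$ and $\sigma\ge\sigma_0$.
\begin{enumerate}
\item[(i)] The set $\cK$ lies in a certain generic set $\cG$, and $c_0\le|c|\le U\sigma$ for a sufficiently large constant $c_0$.
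\item[(ii)] Condition (B2) holds, $c\in\R$ is fixed, possibly zero, and $\cK$ lies in a certain generic set $\cG_c$.
\item[(iii)] Condition (B2) holds, $|c|\le U\sigma$ is arbitrary, and $\cK=\cA$ is a sufficiently small closed ball centered at a point of a certain generic set $\cG_*$.
\end{enumerate}
The generic sets depend only on $\Lambda$ and $\nu$, and in (ii) on $c$.
\end{thm}

Parts (i) and (ii) are global, since $\cA$ may be arbitrarily large. Part (iii) is local, but uniform in the threshold.

\subsection{Expansion of the limiting curve}
For $m\in\Lambda_1$, define the polynomials
\[
T_m(a)=\overline{a_m}\sum_{j+k=m}(\re\omega_{j,k})\,a_ja_k,\qquad
V_m(a)=\frac i3\,\overline{a_m}\sum_{j+k+l=m}(\im\omega_{j,k,l})\,a_ja_ka_l ,
\]
where the sums run over ordered tuples in $\Lambda$. Put
\[
\Phi_c(a)=\Big((|a_m|^2)_{m\in\Lambda_+},\ \Big(\frac{cT_m(a)+V_m(a)}{\jc}\Big)_{m\in\Lambda_1}\Big).
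\]
This extends continuously to $c=\pm\infty$, where the second group of entries is $(\pm T_m)$.

\begin{prop}\label{prop:expansion}
Let $(a,\nu),(a',\nu')\in\cA\times\cN$ and $\epsilon=\|\zeta(a,\nu)-\zeta(a',\nu')\|$. Form $\Phi_c$ with the weights of $\nu$. For $\sigma\ge\sigma_0$, we have $\max_{m\in\Lambda}|\rho_m-\rho'_m|\le C\sigma\epsilon$ and
\begin{equation}\label{eq:compare}
|\Phi_c(a)-\Phi_c(a')|\le C\Big(\frac{\sigma^3}{\jc}\,\epsilon+\frac{|a-a'|}{\sigma}+\frac{\|\nu-\nu'\|_*}{\jc}\Big).
\end{equation}
These bounds do not use (A3).
\end{prop}

\begin{proof}
Let $D=y_0-y_{-1}$. Given the phases, $0$ is a hinge point with probability $Q(u-D/\sigma)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
Q\Big(u-\frac y\sigma\Big)=Q(u)+\frac{\varphi(u)}\sigma\Big(y+\frac{h(y)}{\sigma^2}\Big),\qquad
h(y)=\frac{cy^2}2-\frac{y^3}6+r(y),
\end{equation}
where
\[
r(y)=\frac{y^3}2\int_0^1(1-s)^2\Big(\frac{\varphi''(u-sy/\sigma)}{\varphi(u)}+1\Big)ds .
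\]
Since $\varphi''(0)=-\varphi(0)$, the $C^2$ norm of $r$ on a bounded interval is $O(|u|+1/\sigma)=O(\jc/\sigma)$.

Write $O_*(\delta)$ for a function on $\cA\times\cN$ that is bounded by $C\delta$ and is $C\delta$-Lipschitz for the distance $|a-a'|+\|\nu-\nu'\|_*$. For a real function $g$ and $m\in\Lambda$, set
\[
\alpha_m[g]=\frac{a_m\E[e^{im\cdot\theta_0}g(D)]}{1-\rho_m},\qquad
\beta_m[g]=\frac{\overline{a_m}\,\E[e^{-im\cdot\theta_{-1}}g(D)]}{1-\rho_m}.
\]
These two quantities and $\E g(D)$ are $O_*(\|g\|_{C^2})$, with the norm taken on a fixed bounded interval. Indeed, integrating over the uniform phase leaves a $C^2$ function of $\eta_0$. In particular, since $\E D=0$ and $\jc\le C\sigma$,
\[
\kappa:=Q(u)/\PP(w_0>c)=1+O_*(\sigma^{-2}).
\]

For $\ell>q$, each of $e_\ell$ and $e_{-1-\ell}$ is independent of $w_0$. Given $(\theta_{-1},\theta_0)$, the means of $e^{im\cdot\theta_\ell}$ and $e^{-im\cdot\theta_{-1-\ell}}$ are $\rho_m^\ell e^{im\cdot\theta_0}$ and $\rho_m^\ell e^{-im\cdot\theta_{-1}}$. Hence, for $\ell>q$,
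\begin{equation}\label{eq:prony}
\begin{aligned}
\frac{\sigma Q(u)}{\varphi(u)}\,\zeta_\ell&=\sum_{m\in\Lambda}(1-\rho_m)A_m\rho_m^\ell,
& A_m&=\kappa\,\alpha_m[y+\sigma^{-2}h],\\
\frac{\sigma Q(u)}{\varphi(u)}\,\zeta_{-1-\ell}&=\sum_{m\in\Lambda}(1-\rho_m)B_m\rho_m^\ell,
& B_m&=\kappa\,\beta_m[y+\sigma^{-2}h].
\end{aligned}
\end{equation}
We can write $D$ in the two forms
\[
D=\sum_{j\in\Lambda}\overline{a_j}\,e^{-ij\cdot\theta_0}(1-e^{ij\cdot\eta_0})
=-\sum_{j\in\Lambda}a_je^{ij\cdot\theta_{-1}}(1-e^{ij\cdot\eta_0}).
\]
They give, with sums over $j_1+\dots+j_s=m$,
\[
\alpha_m[y^s]=a_m\sum_j\omega_j\,\overline{a_{j_1}\cdots a_{j_s}},\qquad
\beta_m[y^s]=(-1)^s\,\overline{a_m}\sum_j\omega_j\,a_{j_1}\cdots a_{j_s}.
\]
Thus $\alpha_m[y]=|a_m|^2$. For $m\in\Lambda_1$, the combination $\beta_m[g]+\overline{\alpha_m[g]}$ equals $0$, $2T_m$ and $-6V_m$ when $g=y$, $y^2$ and $y^3$, respectively. Consequently,
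\begin{equation}\label{eq:AB}
A_m=|a_m|^2+O_*(\jc/\sigma^2),\qquad
\sigma^2(B_m+\overline{A_m})=cT_m+V_m+O_*(\jc/\sigma).
\end{equation}

We now use the classical stability of Prony's system; see \cite{BY}. For $\sigma\ge\sigma_0$, the coefficients $b_m=(1-\rho_m)A_m$ lie in a fixed compact subset of $\mathbb{C}\setminus\{0\}$. Consider the map
\[
(\rho_m,b_m)_{m\in\Lambda}\longmapsto\Big(\sum_mb_m\rho_m^\ell\Big)_{q<\ell\le q+2\#\Lambda}
\]
on the resulting compact parameter set. It is injective, by (A2) and the invertibility of Vandermonde matrices. Its differential is invertible, because the sequences $\rho_m^\ell$ and $\ell\rho_m^\ell$ form a confluent Vandermonde system. By compactness, its inverse is Lipschitz. The second line of \eqref{eq:prony} is then a uniformly well-conditioned linear system for the bounded numbers $B_m$. We obtain
\begin{equation}\label{eq:stable}
|\rho_m-\rho_m'|+|A_m-A_m'|+|B_m-B_m'|\le C\sigma\epsilon .
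\end{equation}

Subtract the two instances of \eqref{eq:AB} and apply \eqref{eq:stable}. It remains to replace the weights of $\nu'$ by those of $\nu$. This changes $T_m(a')$ by at most $C\sigma\epsilon$, because $T_m$ involves only the $\rho_j$ with $j\in\Lambda$. It changes $V_m(a')$ by at most $C\|\nu-\nu'\|_*$. Since $\jc\le C\sigma$, we get \eqref{eq:compare}.
\end{proof}

\begin{rem}
Formula \eqref{eq:AB} explains the rate. The phases enter $\zeta$ through terms of size $\jc/\sigma^3$, while $z_{n,L}$ fluctuates on the scale $\sigma/\sqrt n$. At $c=0$, the cubic terms $cT_m$ disappear.
\end{rem}

\subsection{Generic inversion of the polynomial map}\label{sec:algebra}
A point is \emph{regular} for a map if the differential there is injective, and \emph{critical} otherwise. We use the standard dimension theory of semialgebraic sets \cite{BCR}.

\begin{lem}\label{lem:fibre}
Let $\Phi$ be a real polynomial map from $\cX$ that is proper as a map into an open subset of a Euclidean space. Suppose that its critical set has codimension at least two. Suppose also that some nonempty fiber has at most $k$ points, all regular. Then the same is true of the fiber through every point of a generic set.
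\end{lem}

\begin{proof}
Let $R$ be the critical set. The semialgebraic set $\Phi^{-1}(\Phi(R))$ is closed, by properness. It has codimension at least two, because $\Phi$ has finite fibers on $\cX\setminus R$. Its complement $\cX^\circ$ in the connected manifold $\cX$ is therefore connected. Let $E$ be the set of points of $\cX^\circ$ whose fiber has more than $k$ points.

The fiber through $a^0\in\cX^\circ$ is compact and discrete, say $\{a^0,\dots,a^s\}$. By properness and regularity, $\Phi(a^0)$ has a neighborhood $O$ whose preimage is a disjoint union of neighborhoods $O_j$ of the $a^j$. We can arrange that $\Phi$ maps each $O_j$ bijectively onto the zero set of a real analytic function $g_j$ on $O$. Then $E\cap O_0$ is the zero set of
\[
\prod_{I\subset\{1,\dots,s\},\ \#I=k}\ \sum_{j\in I}(g_j\circ\Phi)^2 ,
\]
where an empty product equals $1$. So $E$ is closed in $\cX^\circ$ and is locally the zero set of an analytic function. Its interior is therefore both open and closed. By hypothesis $E\ne\cX^\circ$, so this interior is empty. Being semialgebraic, $E$ has smaller dimension than $\cX$.
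\end{proof}

In the periodic case, put $a_m^\dagger=(-1)^{m+1}a_m$, so that $F_{a^\dagger}(\theta)=-F_a(\theta+\pi)$. We have $a^\dagger\ne a$ and $\Phi_0(a^\dagger)=\Phi_0(a)$.

\begin{prop}\label{prop:generic}
Assume (B1). Let $c=\pm\infty$, or assume (B2) and let $c\in\R$. Then the critical set of $\Phi_c$ has codimension at least two. For generic $a$, the fiber through $a$ consists of regular points. It equals $\{a\}$ if $c\ne0$, and $\{a,a^\dagger\}$ if $c=0$.
\end{prop}

\begin{proof}
The map $\Phi_c$ records the moduli $|a_m|$, so it is proper into $(0,\infty)^{\Lambda_+}\times\mathbb{C}^{\Lambda_1}$. For the same reason, its fibers and critical points can be studied on the tori on which the moduli are fixed.

Regard the $a_m$, $m\in\Lambda$, as independent complex variables, and give $a_m$ the weight $|m|=\sum_r|m_r|$. For a polynomial $S$, let $S^0$ be its part of lowest weight. Let $\overline S$ be obtained by conjugating the coefficients and exchanging $a_m$ with $a_{-m}$.

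\emph{Step 1: triangular leading terms.} For $c=\pm\infty$ and $c=0$, we make an invertible polynomial change of coordinates in the target that puts $\Phi_c$ in the form $((|a_m|^2),(S_m))$. The $S_m$ will be homogeneous, with
\begin{equation}\label{eq:triangular}
S_m^0=a_{-m}^{n_m}P_m,\qquad m\in\Lambda_1 .
\end{equation}
Here $P_m$ is a nonzero polynomial in the variables $a_j$ with $j\in\Lambda_+$ and $j\prec m$, for a total order $\prec$ on $\Lambda_+$ that begins with $\Lambda_0$.

For $c=\pm\infty$, take $S_m=T_m$ and order by $|m|$. The monomial $a_{-m}a_ja_k$ has weight at least $2|m|$, with equality exactly when $j,k\in\Lambda_+$. So (B1) gives \eqref{eq:triangular} with $n_m=1$.

For $c=0$ and $m\ge3$, take $S_m=V_m$. The same argument and (B2) give \eqref{eq:triangular} with $n_m=1$, and $P_m$ involves only $a_1,\dots,a_{m-2}$. From $V_2$, subtract the terms $|a_2|^2|a_k|^2$, which are functions of the moduli. The remaining monomials have weight at least $8$. Those of weight $8$ are $a_1a_3a_{-2}^2$ and, if $M\ge4$, $a_4a_{-1}^2a_{-2}$. The latter is a multiple of $\overline{V_4^0}$, so we cancel it by subtracting a multiple of $\overline{V_4}$. The resulting polynomial $S_2$ satisfies
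\[
S_2^0=2i(\im\omega_{1,3,-2})\,a_1a_3a_{-2}^2 .
\]
Thus \eqref{eq:triangular} holds with $n_2=2$ and the order $1\prec3\prec2\prec4\prec5\prec\cdots$.

\emph{Step 2: two coprime minors.} The derivative with respect to $\arg a_k$ is $\partial_k=i(a_k\,\partial/\partial a_k-a_{-k}\,\partial/\partial a_{-k})$. It preserves weight and degree. Both homogeneous polynomials
\[
\Delta_\pm=\det\big(\partial_k(S_m\pm\overline{S_m})\big)_{m,k\in\Lambda_1}
\]
vanish at every critical point. By \eqref{eq:triangular}, the lowest-weight parts of the rows form a triangular matrix. Hence $\Delta_\pm^0$ is a nonzero multiple of $\prod_mG_m^\mp$, where
\[
G_m^\pm=a_{-m}^{n_m}P_m\pm a_m^{n_m}\overline{P_m}.
\]

The two summands of $G_m^\pm$ involve disjoint sets of variables, so $G_m^+$ and $G_m^-$ are coprime. Every nonconstant factor of $G_m^\pm$ involves $a_m$ or $a_{-m}$, since otherwise it would divide both $P_m$ and $\overline{P_m}$. These two variables do not occur in $G_j^\pm$ for $j\prec m$. It follows that $\Delta_+^0$ and $\Delta_-^0$ are coprime. A nonconstant common factor of $\Delta_+$ and $\Delta_-$ would be homogeneous, so its lowest-weight part would be a nonconstant common factor of $\Delta_+^0$ and $\Delta_-^0$. Therefore $\Delta_+$ and $\Delta_-$ are coprime.

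For finite $c\ne0$, apply to $cT+V$ the change of coordinates used for $V$, and form the same two determinants. Their parts of highest degree are the determinants for $c=0$, so they too are coprime.

In all cases the common zero set has complex codimension at least two. Its points with $a_{-m}=\overline{a_m}$ thus have real codimension at least two in $\mathbb{C}^{\Lambda_+}$. This set is invariant under translations of $\theta$, which identify $(\mathbb{C}\setminus\{0\})^{\Lambda_+}$ with $\T^K\times\cX$. So the critical set has codimension at least two in $\cX$.

\emph{Step 3: one good fiber.} Let $c=\pm\infty$ or $c=0$, and choose $a\in\cX$ with $P_m(a)\ne0$ for all $m$. On the torus through $a$, solve the equations $S_m^0(a')=S_m^0(a)$ in the order $\prec$. There are at most $k=\prod_mn_m$ solutions, and all are regular by triangularity.

Replace each $a'_m$ by $t^{|m|}a'_m$, and divide $S_m$ by $t$ raised to the weight of $S_m^0$. The resulting maps converge to $S^0$ in $C^1$ on this compact torus as $t\to0$. For small $t>0$, they are injective immersions on fixed neighborhoods of the solutions above, and their fiber through $a$ lies in these neighborhoods. Hence the fiber of $\Phi_c$ through $(t^{|m|}a_m)_m$ has at most $k$ points, all regular. Here $k=1$ for $c=\pm\infty$, and $k=2$ for $c=0$.

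For finite $c\ne0$, start from a regular one-point fiber of $\Phi_\infty$. Since $t^{-3}(cT+V)(ta')=cT(a')+tV(a')$, the same perturbation argument gives a regular one-point fiber of $\Phi_c$. Lemma \ref{lem:fibre} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inverse}}
Keep the notation $\epsilon$ of Proposition \ref{prop:expansion}. By (A3), $\|\nu-\nu'\|_*\le C\sigma\epsilon$, and so
\begin{equation}\label{eq:compare2}
|\Phi_c(a)-\Phi_c(a')|\le C\sigma^3\epsilon/\jc+C|a-a'|/\sigma .
\end{equation}
The last term can be absorbed for large $\sigma$, so it suffices to show that
\begin{equation}\label{eq:lip}
|a-a'|\le C|\Phi_c(a)-\Phi_c(a')| .
\end{equation}

Fix $c\ne0$, possibly infinite, and let $\cK$ lie in the generic set of Proposition \ref{prop:generic}. Suppose that \eqref{eq:lip} fails for every $C$, and take a convergent sequence of counterexamples in $\cK\times\cA$. The two limits have the same image, so they coincide. This contradicts the injectivity of the differential there. We have proved (ii) for $c\ne0$. Part (i) follows from the case $c=\pm\infty$, because the Lipschitz constant of $\Phi_c-\Phi_{\pm\infty}$ on $\cA$ tends to zero as $c\to\pm\infty$.

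For (iii), consider the pairs $(a,c)\in\cX\times[-\infty,\infty]$ such that $a$ is critical for $\Phi_c$. Identifying $c$ with $(c,1)/\jc$, we see that they form a closed semialgebraic set. By Proposition \ref{prop:generic}, its dimension is at most $\dim\cX-1$. The complement $\cG_*$ of its projection to $\cX$ is therefore generic. At a point of $\cG_*$, the least singular value of $d\Phi_c$ is bounded below uniformly in $c$, by compactness. The second derivatives are locally bounded uniformly in $c$. So \eqref{eq:lip} holds on a small ball with a constant independent of $c$.

It remains to exclude $a^\dagger$ when $c=0$. Let
\begin{equation}\label{eq:J}
J(a,\nu)=\E D^3=2i\sum_{j+k+l=0}\im(\rho_j+\rho_k+\rho_l)\,a_ja_ka_l .
\end{equation}
The coefficient of $a_1^2a_{-2}$ is nonzero by (B2), and $J(a^\dagger,\nu)=-J(a,\nu)$. Define $\cG_0$ by removing the zeros of $J(\cdot,\nu)$ from the generic set of Proposition \ref{prop:generic}. The compactness argument above now gives
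\begin{equation}\label{eq:two}
\min\{|a-a'|,|a^\dagger-a'|\}\le C|\Phi_0(a)-\Phi_0(a')| .
\end{equation}

Fix a small $\delta\in(0,1)$. If $\sigma^3\epsilon>\delta$, then \eqref{eq:inverse} holds because $\cA$ is bounded. Suppose that $\sigma^3\epsilon\le\delta$. By \eqref{eq:compare2}, the minimum in \eqref{eq:two} is at most $C(\delta+1/\sigma)$. Taylor expansion gives
\begin{align*}
\E\max(w_0,0)&=\varphi(0)\Big(\sigma+\frac{\E D^2}{2\sigma}\Big)+O(\sigma^{-3}),\\
\PP(w_0>0)&=\frac12-\frac{\varphi(0)J}{6\sigma^3}+O(\sigma^{-5}),
\end{align*}
and therefore
\[
\zeta_0-\zeta_{-1}=2\varphi(0)\sigma+\frac{\varphi(0)\E D^2}{\sigma}+\frac{J}{3\pi\sigma^2}+O(\sigma^{-3}).
\]
Now $\E D^2=2\sum_{m\in\Lambda}(1-\rho_m)|a_m|^2$. By \eqref{eq:AB} and \eqref{eq:stable}, its values at $(a,\nu)$ and $(a',\nu')$ differ by $O(\sigma^{-2})$. Thus $|J(a,\nu)-J(a',\nu')|\le C/\sigma$, while $\|\nu-\nu'\|_*\le C/\sigma^2$.

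If the minimum in \eqref{eq:two} were attained at $a^\dagger$, we would get $2|J(a,\nu)|\le C(\delta+1/\sigma)$. This is impossible on $\cK$ when $\delta$ is small and $\sigma$ is large. So \eqref{eq:lip} holds for this pair, which finishes the proof. \qed

\section{PRSA for finite records}\label{sec:finite}

\subsection{Preliminaries}
By (A1), we may generate the increments $\eta_t$ as follows. With probability $p_0$ a \emph{reset} occurs and $\eta_t$ is uniform. Otherwise $\eta_t$ is drawn from a fixed residual law. Since the spectral density of $e$ is positive, we may also write $e=\tau\varepsilon+e'$. Here $\tau>0$, $\varepsilon$ is standard Gaussian white noise, and $e'$ is an independent $q$-dependent Gaussian process.

\begin{lem}\label{lem:variance}
Fix $b\ge0$, and let $H_t=H((\theta_s,\varepsilon_s,e'_s)_{|s-t|\le b})$ be square integrable. Then $\operatorname{Var}(\sum_{t=1}^nH_t)\le Cn\,\E H_0^2$, where $C$ depends only on $b$, $q$ and $p_0$.
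\end{lem}

\begin{proof}
Let $t>2b+q$, and consider the event that a reset occurs in $(b,t-b]$. Each of $H_0$ and $H_t$ is independent of this event, and given the event they are independent of each other. Hence $|\operatorname{Cov}(H_0,H_t)|\le(1-p_0)^{t-2b}\operatorname{Var}H_0$. For smaller lags, use the Cauchy--Schwarz inequality.
\end{proof}

We will apply this to the coordinates of the centered vectors
\begin{equation}\label{eq:H}
H_t=\Big(\frac{x_{t+\ell}-\zeta_\ell}{\sigma}\,\one_{w_t>c}\Big)_{|\ell|\le L},
\qquad\text{for which}\qquad
z_{n,L}-\zeta=\frac\sigma N\sum_{t=1}^nH_t
\end{equation}
when $N>0$. Since $|u|\le U$ and the signal is bounded, $\PP(w_0>c)\ge1/C$. It follows that $|\zeta|\le C\sigma$, and Lemma \ref{lem:variance} yields
\begin{equation}\label{eq:concentration}
\E\Big|\sum_{t=1}^nH_t\Big|^2\le Cn,\qquad
\PP\Big(N<\frac n2\,\PP(w_0>c)\Big)\le\frac Cn .
\end{equation}

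\subsection{Recovery of the pattern}
Let $(\hat a,\hat\nu)$ be a measurable minimizer of $\|z_{n,L}-\zeta(a',\nu')\|$ over the compact set $\cA\times\cN$. It uses the data only through the PRSA output.

\begin{thm}\label{thm:upper}
In each situation of Theorem \ref{thm:inverse}, for all $n\ge1$ and $\sigma\ge\sigma_0$,
\[
\sup_{a\in\cK}\E_{a,\nu}|\hat a-a|^2\le C\min\Big\{1,\frac{\sigma^8}{(1+c^2)\,n}\Big\}.
\]
\end{thm}

\begin{proof}
By minimality, $\|\zeta(\hat a,\hat\nu)-\zeta(a,\nu)\|\le2\|z_{n,L}-\zeta(a,\nu)\|$. Outside the exceptional event in \eqref{eq:concentration}, formulas \eqref{eq:inverse} and \eqref{eq:H} give
\[
|\hat a-a|\le\frac{C\sigma^4}{\jc\,n}\Big|\sum_{t=1}^nH_t\Big| .
\]
In every case, $|\hat a-a|\le\operatorname{diam}\cA$. Now apply \eqref{eq:concentration}.
\end{proof}

\begin{rem}
In situation (i), we may drop (A3) by bounding the last term of \eqref{eq:compare} by $C/|c|$. This adds $C/c^2$ to the risk bound. So for $|c|\asymp\sigma\to\infty$ and $n/\sigma^6\to\infty$, the pattern is recovered without a parametric model for the phase increments.
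\end{rem}

\subsection{Indistinguishable patterns}
In this subsection $L\ge1$ is arbitrary, $\nu$ is fixed and only (A1) is needed. All patterns lie in a fixed compact set. We begin with the entire record, following the method of \cite{BNR}.

\begin{prop}\label{prop:KL}
Suppose that $|a_m|=|a'_m|$ for all $m$. For $\sigma\ge\sigma_0$, the Kullback--Leibler divergence between the laws of the record under $a$ and $a'$ is at most $Cn|a-a'|^2/\sigma^6$.
\end{prop}

\begin{proof}
By the data processing inequality, we may remove the noise $e'$ and reveal the reset times. The record then splits into independent blocks, each starting at a uniform phase. On a block of length $k$, let $Y,Y'\in\R^k$ be the two signal vectors, and let $s=\tau\sigma$. These vectors are centered, have bounded entries, and have the same second moments.

Relative to the centered Gaussian law $\gamma$ with covariance $s^2I_k$, the block has density $f(x)=\E\exp(\langle x,Y\rangle/s^2-|Y|^2/2s^2)$ under $a$. Let $\tilde f$ be its density under $a'$. Jensen's inequality gives $\tilde f\ge e^{-Ck/\sigma^2}$. Expanding the exponential after Gaussian integration gives
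\[
\int(f-\tilde f)^2\,d\gamma=\sum_{j\ge3}\frac{|\E Y^{\otimes j}-\E Y'^{\otimes j}|^2}{j!\,s^{2j}} .
\]
Each of the $k^j$ entries of the tensor difference is at most $jC^j|a-a'|$ in absolute value. So the $\chi^2$ divergence of the block, and hence its Kullback--Leibler divergence, is at most $C|a-a'|^2k^3\sigma^{-6}e^{Ck/\sigma^2}$. The expected number of blocks of length $k$ is at most $(n+2L)(1-p_0)^{k-1}$. The sum over $k$ converges uniformly for large $\sigma$.
\end{proof}

The PRSA output can fail to separate two patterns even when the record separates them easily. To prove this, we need to know that small translations hardly change its law. The proof uses localized integration by parts, a standard device of Malliavin calculus (see \cite{BC}). Put $Z=\sqrt n\,z_{n,L}/\sigma$, and let $\TV$ denote the total variation distance between laws.

\begin{lem}\label{lem:shift}
For all $v\in\R^{2L+1}$, we have $\TV(Z,Z+v)\le C(|v|+n^{-1/2})$.
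\end{lem}

\begin{proof}
Let $X_t=x_t/\sigma$ and $W_t=w_t/\sigma$. Choose a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Define
\[
\chi_t=\psi(W_t-u)\prod_{0<|s-t|\le2L}\psi(u-W_s),\qquad\Gamma=\sum_{t=1}^n\chi_t .
\]
Given the phases, the increments in $\chi_t$ form a Gaussian vector with bounded mean and a fixed nonsingular covariance. Hence $\E\Gamma\ge n/C$, and Lemma \ref{lem:variance} gives
\begin{equation}\label{eq:Gamma}
\E\,|\Gamma/\E\Gamma-1|\le Cn^{-1/2}.
\end{equation}

For $1\le t\le n$, let $\mathcal{D}_t=\sum_{|\ell|\le L}v_\ell\,\partial/\partial X_{t+\ell}$. On the support of $\chi_t$, a small move in this direction leaves the set of hinge points unchanged. Moreover, $t$ is the only hinge point whose segment meets $[t-L,t+L]$. On this support we thus have $\mathcal{D}_tN=0$ and $\mathcal{D}_tZ=\sqrt n\,v/N$.

Let $g$ be smooth and compactly supported, with $|g|\le1$. The function $\chi_tNg(Z)$ is $C^1$ along lines in the direction $\mathcal{D}_t$, with bounded derivative. Gaussian integration by parts in $\varepsilon$ gives
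\[
\sqrt n\,\E[\chi_t\,\nabla g(Z)\cdot v]=\E[Ng(Z)\,\Xi_t],\qquad
\Xi_t=\frac{\chi_t}\tau\sum_{|\ell|\le L}v_\ell\varepsilon_{t+\ell}-\mathcal{D}_t\chi_t .
\]
The same integration by parts shows that $\E\Xi_t=0$, and clearly $\E\Xi_t^2\le C|v|^2$. Sum over $t$, and use $N\le n$ and Lemma \ref{lem:variance}. We get $|\E[\Gamma\,\nabla g(Z)\cdot v]|\le Cn|v|$.

This bound also holds for every translate of $g$. Integrating it along the segment from $0$ to $v$ yields
\[
\Big|\E\Big[\frac{\Gamma}{\E\Gamma}\big(g(Z+v)-g(Z)\big)\Big]\Big|\le C|v| .
\]
Remove the weight by \eqref{eq:Gamma}, and take the supremum over $g$.
\end{proof}

Recall from \eqref{eq:J} that $J=\E D^3$. This one cubic invariant affects the number of hinge points even at $c=0$, so we compare patterns that share it.

\begin{prop}\label{prop:TV}
There are $\delta_0>0$ and $\sigma_0$ with the following property. Suppose that $\sigma\ge\sigma_0$, that $|a_m^+|=|a_m^-|$ for all $m$, that $J(a^+,\nu)=J(a^-,\nu)$, and that
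\[
|a^+-a^-|\le\delta_0\,\frac{\sigma^4}{\jc\sqrt n}.
\]
Then the laws of $z_{n,L}$ under $a^+$ and $a^-$ are within $1/2$ in total variation.
\end{prop}

\begin{proof}
Superscripts $\pm$ refer to the two patterns. Gaussian regression gives, for every $\ell$,
\[
\E[x_\ell\one_{w_0>c}]=\E[y_\ell\,Q(u-D/\sigma)]+\sigma\operatorname{Cov}(e_\ell,e_0-e_{-1})\,\E\varphi(u-D/\sigma).
\]
The first two moments of the process $y$ agree under $a^\pm$. By \eqref{eq:taylor}, the two values of the first term therefore differ by at most $C\jc\sigma^{-3}|a^+-a^-|$.

The first three moments of $D$ also agree. Expanding to third order, we see that the two values of $\E\varphi(u-D/\sigma)$ differ by at most $C\sigma^{-4}|a^+-a^-|$. The same holds for $\PP(w_0>c)=\E Q(u-D/\sigma)$. Since $|\zeta^\pm|\le C\sigma$, we conclude that
\begin{equation}\label{eq:means}
|\zeta^+-\zeta^-|\le C\jc\sigma^{-3}|a^+-a^-|\le C\delta_0\,\sigma/\sqrt n .
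\end{equation}

Next, construct both records from the same phases and the same noise. Then $|x_t^+-x_t^-|\le C$, and the two hinge indicators at time $t$ disagree with probability at most $C/\sigma$. The fourth moments of $x_t^\pm/\sigma$ are bounded, and $|\zeta^+-\zeta^-|\le C$. Consequently,
\[
\|H_0^+-H_0^-\|_{L^2}\le C\sigma^{-1/4},\qquad\|N^+-N^-\|_{L^2}\le Cn\sigma^{-1/2}.
\]
Let $\Omega$ be the event that each of $N^\pm$ is at least half its mean, so that $\PP(\Omega^c)\le C/n$. By \eqref{eq:H} and \eqref{eq:means}, on $\Omega$ we have
\[
|Z^+-Z^-|\le C\delta_0+\frac C{\sqrt n}\Big|\sum_{t}(H_t^+-H_t^-)\Big|+\frac{C|N^+-N^-|}{n^{3/2}}\Big|\sum_tH_t^-\Big| .
\]
Lemma \ref{lem:variance} and the Cauchy--Schwarz inequality give $\E[|Z^+-Z^-|\one_\Omega]\le C(\delta_0+\sigma^{-1/4})$.

Let $G$ be an independent standard Gaussian vector and let $s>0$. By Lemma \ref{lem:shift}, $\TV(Z^\pm,Z^\pm+sG)\le C(s+n^{-1/2})$. Also, $\TV(v+sG,v'+sG)\le|v-v'|/s$ for fixed vectors $v$ and $v'$. Therefore
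\[
\TV(Z^+,Z^-)\le C\Big(s+\frac1{\sqrt n}+\frac{\delta_0+\sigma^{-1/4}}{s}\Big).
\]
Choose $s$ small, then $\delta_0$ small, and then $\sigma_0$ and $n_0$ large. The right-hand side is at most $1/2$ for $n\ge n_0$. For $n<n_0$, the claim follows from Proposition \ref{prop:KL} and Pinsker's inequality, after increasing $\sigma_0$.
\end{proof}

\subsection{The sample complexity theorem}
For a closed ball $\cK\subset\cX$, let
\[
\mathcal{R}_{\mathrm{PRSA}}(n,\sigma,c)=\inf_{\tilde a}\ \sup_{a\in\cK}\E_{a,\nu}|\tilde a(z_{n,L})-a|^2 ,
\]
where the infimum runs over all measurable functions of the PRSA output. Define $\mathcal{R}_{\mathrm{all}}(n,\sigma)$ in the same way, using all measurable functions of the record.

\begin{thm}[Sample complexity of PRSA]\label{thm:main}
In the periodic case, let $\nu\in\cN$ satisfy (B1) and (B2), and let $L\ge q+2\#\Lambda+1$. Let $\cK$ be a sufficiently small closed ball of positive radius centered at a generic pattern. Then, uniformly in $n\ge1$, $\sigma\ge\sigma_0$ and $|c|\le U\sigma$,
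\[
\mathcal{R}_{\mathrm{PRSA}}(n,\sigma,c)\asymp\min\Big\{1,\frac{\sigma^8}{(1+c^2)\,n}\Big\},
\qquad
\mathcal{R}_{\mathrm{all}}(n,\sigma)\asymp\min\Big\{1,\frac{\sigma^6}{n}\Big\}.
\]
For general $\Lambda$, the same holds under (B1) in the range $c_0\le|c|\le U\sigma$. The two lower bounds hold for every ball of positive radius, every fixed $L\ge1$ and all $|c|\le U\sigma$, under (A1) alone.
\end{thm}

The lower bounds allow the estimator to know $\nu$ and the noise covariance. The upper bounds are attained without knowing either.

\begin{proof}
The upper bound on $\mathcal{R}_{\mathrm{PRSA}}$ is Theorem \ref{thm:upper}, in situation (iii) or (i). Taking $c=U\sigma$ gives the upper bound on $\mathcal{R}_{\mathrm{all}}$.

For the lower bounds, let $a$ be the center of $\cK$, and choose two distinct indices in $\Lambda_1$. For small $\delta>0$, define $a(s)\in\cK$ by rotating the two corresponding coefficients through the angles $\delta\cos s$ and $\delta\sin s$. The continuous function $J(a(s),\nu)-J(a(s+\pi),\nu)$ takes opposite values at $0$ and $\pi$, so it vanishes at some $s$. The patterns $a^+=a(s)$ and $a^-=a(s+\pi)$ have the same moduli and the same $J$, and $|a^+-a^-|\asymp\delta$.

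If the laws of a statistic under $a^\pm$ are within $1/2$ in total variation, they share a common part of mass at least $1/2$. Since $|\tilde a-a^+|^2+|\tilde a-a^-|^2\ge|a^+-a^-|^2/2$, every estimator based on that statistic has risk at least $|a^+-a^-|^2/8$ at one of the two patterns. This is Le Cam's two-point argument.

For the PRSA output, take $\delta$ to be a small multiple of $\min\{1,\sigma^4/(\jc\sqrt n)\}$ and apply Proposition \ref{prop:TV}. For the entire record, take $\delta$ to be a small multiple of $\min\{1,\sigma^3/\sqrt n\}$ and apply Proposition \ref{prop:KL} with Pinsker's inequality.
\end{proof}

\begin{rem}
By \eqref{eq:prony}, the oscillations of $\zeta$ have size $1/\sigma$. They stand out from the sampling error once $n\gg\sigma^4$. For $c=0$ and $\sigma^6\ll n\ll\sigma^8$, the output therefore looks clean and the record determines the pattern, yet no function of the output recovers it.
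\end{rem}

\section{Conclusion and future direction}\label{sec:end}

The results support the caution expressed in \cite{ANWY}, since a PRSA curve cannot be read directly as the hidden pattern. They also show that the original aim of the method can be met. Under phase resetting, one curve encodes a generic pattern completely, and a threshold comparable to the standard deviation of the increments does so at the optimal rate. Moving the threshold from $0$ to $\sigma$ lowers the proportion of hinge points from about $50\%$ to about $16\%$, and it shortens the required record by a factor of order $\sigma^2$.

Several questions remain. First, our constants are not explicit, and we treat only large $\sigma$, fixed $\Lambda$ and $|c|=O(\sigma)$. Finding the best ratio $c/\sigma$ requires the exact asymptotic risk. The dependence on the reset rate also deserves study. The weights computed in Lemma \ref{lem:example} vanish at $p=0$, so our decoding relies on the resets themselves.

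Second, the estimator solves a nonconvex problem. Prony's method followed by continuation from the triangular system \eqref{eq:triangular} is a natural algorithm, but we have neither analyzed nor tested it.

Finally, physiological noise is often non-Gaussian and long-range dependent, and real patterns vary in amplitude. It would be useful to know how much of \eqref{eq:intro} persists in these settings, and whether multivariate PRSA obeys a similar law.

\end{document}
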